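# Single Node Service Provision to Within a Fraction of One Installation Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider with one node of capacity $S$ decides which of $n$ subservices to install and how much demand to meet. Installing subservice $j$ takes $r_j$ capacity units and brings a fixed charge $c_j$ of either sign. Each of up to $d_j\le S-r_j$ units of demand then earns $q_j$. All data are integers. Dye, Stougie and Tomasgard showed how to come within $\epsilon\pi^{OPT}$ of the optimal profit $\pi^{OPT}$ in time $O(n^2\log S/\epsilon)$.

This paper reduces the error to $\epsilon\Gamma$, where $\Gamma=\max_j\min\{|c_j|+q_jr_j,\ c_j+q_jd_j\}$ is the largest overhead of a single subservice. The overhead never exceeds $\pi^{OPT}$ and can be exponentially smaller. Let $k=\min\{n,\pi^{OPT}/\Gamma\}$. For every fixed $\eta>0$, a Monte Carlo algorithm attains this error with $\tilde O(n^{1+\eta}\sqrt{k\log(2S)}/\epsilon)$ arithmetic operations. A deterministic algorithm attains it with $O(n^2k\log(2n)/\epsilon)$.

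Consequently the problem can be solved exactly in time polynomial in $\Gamma$ and the input length, however large the demands and the capacity are. The Monte Carlo algorithm also gives relative error $\epsilon$ in time $\tilde O(n^{1+\eta}\sqrt{\log(2S)}/\epsilon)$, and is faster still when $\Gamma$ is small compared with $\pi^{OPT}$.

**Keywords:** service provision, fixed charges, knapsack, dynamic programming, additive approximation scheme, fully polynomial approximation scheme.

## 1 Introduction

Services in a telecommunication network are assembled from software components, called *subservices*, that run on computer nodes. An installed subservice occupies some capacity even when idle, and more for each request it serves. Installation may also earn a fee or cost a licence. This paper concerns the most profitable use of a single node, in the model of Dye, Stougie and Tomasgard [11].

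The node has integer capacity $S\ge1$. Subservice $j=1,\dots,n$ has installation requirement $r_j\in\mathbb Z_+$, demand $d_j\in\mathbb Z_+$, unit profit $q_j\in\mathbb Z_+$ and fixed charge $c_j\in\mathbb Z$. Truncating demands and deleting useless subservices ensures the following.

**Assumption 1** *For every $j$, $r_j+d_j\le S$ and $c_j+q_jd_j>0$.*

The fixed charge single node service provision problem (FSP) is

$$
\begin{array}{ll}
\max & \sum_j (c_jz_j+q_jx_j)\\
\text{s.t.} & \sum_j (r_jz_j+x_j)\le S,\\
& 0\le x_j\le d_jz_j,\quad z_j\in\{0,1\},\qquad j=1,\dots,n .
\end{array}\tag{1}
$$

Its optimal value is denoted by $\pi^{OPT}$. In [11] it is solved in time $O(nS\log S)$ or $O(n\pi^{OPT}\log S)$, and a fully polynomial time approximation scheme (fptas) is given with error $\epsilon\pi^{OPT}$ and running time $O(n^2\log S/\epsilon)$.

These bounds grow with the traffic, although traffic is not what makes the problem hard. With $c_j=r_j=0$ it is a continuous knapsack problem. The distance from that case is measured here by the *overhead*

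$$\Gamma=\max_j\ \min\{|c_j|+q_jr_j,\ \ c_j+q_jd_j\}.$$

Assumption 1 gives $\Gamma\le\pi^{OPT}$. When demands are large, $\pi^{OPT}/\Gamma$ can be exponential in the input length. Rescaling $\epsilon$ in an fptas therefore does not give error $\epsilon\Gamma$ in polynomial time.

The closest earlier work is [11]. A related knapsack problem with set-ups is treated in [16]. Most later progress concerns 0-1 knapsack, which is the case $d_j=q_j=0$. There $\Gamma$ is the largest item profit, and the following results are known.

- He and Xu [12] give a randomized exact algorithm with running time $\tilde O(n^{3/2}\Gamma)$.
- Chan [6] obtains relative error $\epsilon$ in time $\tilde O(n^{3/2}/\epsilon)$. Whether $\tilde O(n/\epsilon)$ is possible is asked in [7].
- Chen, Lian, Mao and Zhang [7] and Mao [15] obtain relative error $\epsilon$ in time $\tilde O(n+\epsilon^{-2})$. In [8] the exponent 2 is replaced by that of $(\min,+)$-convolution, which is below 2 for polynomially bounded entries [2].

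For error $\epsilon\Gamma$ in knapsack, rescaling turns the first two bounds into $\tilde O(n^{5/2}/\epsilon)$ and replaces $1/\epsilon$ by $n/\epsilon$ in the others.

The contribution of this paper is the following theorem. Time is counted in arithmetic operations, including rounding and binary shifts, on numbers whose length is logarithmic in the data and in $n/\epsilon$. The notation $\tilde O$ hides powers of $\log(2n/\epsilon)$, and these powers depend on $\eta$. Logarithms are binary.

**Theorem 1** *Let $0<\epsilon\le1$, $\Gamma>0$ and $k=\min\{n,\pi^{OPT}/\Gamma\}$. A feasible solution of (FSP) with profit at least $\pi^{OPT}-\epsilon\Gamma$ can be found*

*(a) deterministically, in time $O(n^2k\log(2n)/\epsilon)$;*

*(b) for every fixed $\eta>0$, with probability at least $9/10$, in time*
$$\tilde O\!\left(\frac{n^{1+\eta}\sqrt{k\log (2S)}}{\epsilon}\right).$$

*In (b), feasibility and the time bound hold for all random choices.*

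The case $\Gamma=0$ is solved by the greedy method of Section 2. Since $k\le n$, part (b) has both a smaller error and a smaller power of $n$ than the scheme of [11].

Several ingredients come from earlier work. Lemma 1, the marking of states that contain a partly served subservice, and the dominance rule behind Lemma 4 follow [11]. Lemma 2 is a duality gap bound of the Aubin–Ekeland kind [3]. Restricting attention to a core around the LP solution follows Balas and Zemel [4]. Errors proportional to the largest item are studied for scheduling in [5]. Random orders and partitions shorten knapsack tables in [9, 12]. Mao [15] uses convexity to limit the accumulation of rounding errors, which is the role played here by the classical logarithmic barrier. The random shifts of Lemma 7 are those of [14, 17], and witnesses are propagated through a knapsack table in [10].

Section 2 uses the LP-relaxation to reduce (FSP) to a core problem in which every profit is $O(\Gamma)$. Section 3 gives two dynamic programs for the core problem. Section 4 proves Theorem 1 and derives exact algorithms and an fptas.

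## 2 LP-relaxation

Let $\varphi_j(u)$ be the best profit that subservice $j$ can make from $u\ge0$ capacity units. Thus $\varphi_j(u)=0$ for $u<r_j$, and otherwise

$$\varphi_j(u)=\max\{0,\ c_j+q_j\min(u-r_j,d_j)\}.$$

This nondecreasing function has at most three pieces: a zero piece, a piece of slope $q_j$, and a constant piece. It can jump only at the end of the zero piece. Problem (1) amounts to maximizing $\sum_j\varphi_j(u_j)$ over the *allocations*, that is, the vectors $u\ge0$ with $\sum_ju_j=S$.

**Lemma 1** *There is an integer optimal allocation $u^*$ with $u_j^*\in\{0,r_j,r_j+d_j\}$ for all but at most one $j$.*

*Proof.* Fix an optimal $z$ and meet demand in order of nonincreasing $q_j$. If one demand is met only in part, the capacity is exhausted. Otherwise assign the unused capacity to any one subservice. ∎

Let $\psi_j$ be the least concave majorant of $\varphi_j$ on $[0,\infty)$. It is piecewise linear, its vertices lie among $0,r_j,r_j+d_j$, and it equals $\varphi_j$ at its vertices. The LP-relaxation of (1) maximizes $\sum_j\psi_j(u_j)$. Filling the linear pieces in order of nonincreasing slope gives an integer optimal allocation $\bar u$ in time $O(n\log 2n)$. Let $\pi^{LP}$ be its LP value, and let $\lambda\ge0$ be the slope of the last piece used.

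**Lemma 2** *For every $j$, $0\le\psi_j-\varphi_j\le\Gamma$. Moreover,*
$$\pi^{LP}-\Gamma\le\sum_j\varphi_j(\bar u_j)\le\pi^{OPT}\le\pi^{LP}\le2\pi^{OPT}.$$

*Proof.* The constant $c_j+q_jd_j$ is a concave majorant of $\varphi_j\ge0$. So is $\max(c_j,0)+q_j\min(u,d_j)$, which exceeds $\varphi_j$ by at most $|c_j|+q_jr_j$. This proves the first claim. The second follows because at most one $\bar u_j$ is not a vertex, and $\Gamma\le\pi^{OPT}$. ∎

The function $\psi_j(u)-\lambda u$ attains its maximum $g_j\ge0$ at $\bar u_j$. Hence $\pi^{LP}=\lambda S+\sum_jg_j$. Define the *loss*

$$L_j(u)=g_j+\lambda u-\varphi_j(u)\ge0 .$$

An allocation $u$ has profit $\pi^{LP}-\sum_jL_j(u_j)$, so $\sum_jL_j(u^*_j)\le\Gamma$.

Let $\alpha_j$ and $\beta_j$ be the least and greatest integers $u\in[0,S]$ with $g_j+\lambda u-\psi_j(u)\le\Gamma$. Then $\alpha_j\le u_j^*\le\beta_j$. Concavity of $\psi_j$ and Lemma 2 give

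$$0\le L_j(u)\le2\Gamma\qquad\text{for all real }u\in[\alpha_j,\beta_j].\tag{2}$$

The profit $\varphi_j$ may still vary by far more than $\Gamma$ on this interval. When it does, the packing problem will be replaced by a covering problem, and one heavily used subservice will give back the excess capacity. Both problems have the following form.

**Definition 1** *A* core problem *has an integer capacity $B\ge0$ and a number of classes that is a power of two, at least 2. An* option *is a pair $(p,w)$ of a profit and a nonnegative integer weight. Either all profits lie in $[0,1]$ or all lie in $[-1,0]$.*

*Each class has at least one and at most $O(1)$* ordinary *options, and $O(1)$* ranges*, each of kind 1 or 2. A range consists of the options $(p_0+\mu(w-w_0),w)$ for the integers $w_0\le w\le w_1$.*

*A solution takes one option from each class and has total weight at most $B$. It takes exactly one option from a range of kind 1 and exactly one from a range of kind 2. Profit is to be maximized. An estimate $P$ is also given. It is* valid *if a solution exists and the optimal profit is within 1 of $P$.*

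**Lemma 3** *Let $\Gamma>0$ and $0<\epsilon\le1$. In time $O(n\log 2n)$ one can either solve (FSP) or construct $O(\log 2n)$ core problems, each with at most $2n$ classes, $B\le2nS$ and $|P|\le\min\{n,\pi^{LP}/\Gamma\}$. For one of them the estimate is valid, and any solution within $\epsilon/18$ of its optimum yields in linear time a solution of (FSP) with profit at least $\pi^{OPT}-\epsilon\Gamma$.*

*Proof.* Write $u_j=\alpha_j+v_j$ and $S'=S-\sum_j\alpha_j$. If $S'=0$, then $u^*=\alpha$. Otherwise construct one problem for each integer power of two $D$ with $S'/(2n)<D\le S'$. One of these values is *correct*, meaning that $D\le\max_jv_j^*<2D$.

Class $j$ allows the integers $0\le v\le\min(\beta_j-\alpha_j,2D)$.

- Its ordinary options are $v=0$ and the allowed $v$ with $\alpha_j+v\in\{0,r_j,r_j+d_j\}$.
- The allowed $v\ge D$ form at most three ranges of kind 1, one for each piece of $\varphi_j$.
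- All allowed $v$ likewise form at most three ranges of kind 2.

Pad to a power of two with at least one dummy class. A dummy has only the option $(0,0)$, both as an ordinary option and as a range of kind 2.

For the correct $D$, the vector $v^*$ has the required form. A class with largest $v_j^*$ uses kind 1. The exceptional class of Lemma 1 uses kind 2 if there is one and it is a different class. Otherwise a dummy uses kind 2.

It remains to define profits, weights and the estimate. The profits and estimates below are to be divided by $18\Gamma$.

*Case $\lambda D\le8\Gamma$.* Give $v$ the weight $v$ and the profit $\varphi_j(\alpha_j+v)-\varphi_j(\alpha_j)$. By (2), this profit lies between 0 and $2\lambda D+2\Gamma\le18\Gamma$. Put $B=S'$ and

$$P=\pi^{LP}-\sum_j\varphi_j(\alpha_j)=\lambda S'+\sum_jL_j(\alpha_j).$$

Then $0\le P\le\min\{18n\Gamma,\pi^{LP}\}$. Every core solution is feasible for (FSP), and the two objectives differ by a constant. For the correct $D$, $v^*$ is a core solution. The claims follow from Lemma 2.

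*Case $\lambda D>8\Gamma$.* Give $v$ the weight $2D-v$ and the profit

$$-L_j(\alpha_j+v)-4\Gamma v/D\ \in[-10\Gamma,0].$$

Put $B=2nD-S'$, so that the capacity constraint reads $\sum_jv_j\ge S'$. Put $P=-4\Gamma S'/D$. Then $|P|\le8n\Gamma$ and $|P|\le\lambda S'/2\le\pi^{LP}$.

A core solution with excess $x=\sum_jv_j-S'\ge0$ has profit

$$P-\sum_jL_j(\alpha_j+v_j)-4\Gamma x/D\le P.$$

For the correct $D$, $v^*$ has profit at least $P-\Gamma$, so the estimate is valid. A solution within $\epsilon\Gamma$ of the core optimum then satisfies

$$\sum_jL_j(\alpha_j+v_j)+4\Gamma x/D\ \le\ \sum_jL_j(u_j^*)+\epsilon\Gamma\ \le\ 2\Gamma .\tag{3}$$

In particular, $x\le D/2$.

Let $j$ be the class that uses kind 1, so $v_j\ge D$, and consider the interval $[\alpha_j,\alpha_j+v_j]$. Where $\varphi_j$ is constant, $L_j$ has slope $\lambda$. By (2), each of the two constant pieces therefore occupies a length of at most $2\Gamma/\lambda<D/4$. The piece of slope $q_j$ occupies more than $D/2$, so (2) also gives $q_j-\lambda\le4\Gamma/D$. Any jump lies below $\alpha_j+D/4$.

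It follows that lowering $v_j$ by $x$ crosses no jump and raises $L_j$ by at most $4\Gamma x/D$. The result is an allocation. By (3), its profit is at least $\pi^{OPT}-\epsilon\Gamma$. ∎

## 3 Dynamic programming approach

In this section $n$ is the number of classes of a core problem, $\epsilon$ is the permitted additive error, and $k$ is a given number with $\max(1,|P|)\le k\le n$. Without loss of generality $1/\epsilon$ is an integer.

A *plan* on a set of classes takes one option from each of them and uses each kind of range at most once. Its *type* is the set of kinds it uses, and it is *ordinary* if it uses none. The profit and weight of a plan $y$ are $p(y)$ and $w(y)$. Its restriction to $K$ is $y_K$. The union of plans on disjoint sets is written as a sum.

Profits are first rounded to multiples of a unit $\iota$, where $1/\iota$ is an integer. Ordinary profits are rounded down. A range is replaced by its *first option* $(\iota\lfloor p_0/\iota\rfloor,w_0)$ and, if $\mu>0$, the *further options*

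$$\bigl(p,\ w_0+\lceil(p-p_0)/\mu\rceil\bigr),\qquad p\in\iota\mathbb Z\cap[p_0,\ p_0+\mu(w_1-w_0)].$$

Each new option stands for an old one with the same weight and no smaller profit. Each old option can be replaced by a new one with no larger weight, at a loss of at most $\iota$. Rounding therefore lowers the optimum by at most $n\iota$. From here on, all options are rounded.

**Lemma 4** *Let a range, a list of plans sorted by profit, and a sorted list of target profits in $\iota\mathbb Z$ be given. For every target, a lightest extension by a further option that attains it exactly can be found, if one exists. The total time is linear in the lengths of the lists.*

*Proof.* For a target $p$, the eligible plans $s$ are those with $p-p(s)$ in a fixed interval. The extension has weight $w_0+\lceil w(s)+(p-p(s)-p_0)/\mu\rceil$. It is thus enough to minimize $w(s)-p(s)/\mu$ over a sliding window. A queue of undominated plans does this, and each plan enters and leaves the queue once. ∎

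**Proposition 1** *A core problem with a valid estimate can be solved to within $\epsilon$ deterministically in time $O(n^2k/\epsilon)$.*

*Proof.* Take $\iota=\epsilon/n$. Profits have one sign, so all partial sums of an optimal rounded solution have absolute value at most $k+2$. Process the classes in turn, keeping a lightest plan for each type and each of these $O(nk/\epsilon)$ profits. By Lemma 4, a class takes time linear in the size of the table. ∎

The faster algorithm works with the classes in uniformly random order. An interval of classes is *dyadic* if its positions are $i2^g+1,\dots,(i+1)2^g$ for some $i,g\ge0$. Lists for long intervals are computed with the help of more accurate lists for short ones. An optimal plan can then cross a long interval in few steps, and so is rounded only a few times.

Fix an integer $h\ge1$. Let $C$ be a sufficiently large integer constant, depending only on $h$, and put

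$$b=2^{\lceil(\log n)/h\rceil},\quad a=C\lceil\log(n/\epsilon)\rceil,\quad A=40a^2,\quad Q=2^a(B+1),\quad \Lambda=(h+2)\lceil\log Q\rceil .$$

For $\ell=0,\dots,h+1$ define

$$m_\ell=n/b^\ell,\qquad R_\ell=k/b^\ell,\qquad \omega_\ell=\min\{R_\ell,\sqrt{R_\ell}\},\qquad W_\ell=A^{\ell+1}\omega_\ell,$$

$$e_\ell=\frac{\epsilon}{3b\,(Ab)^\ell},\qquad \tau_\ell=\frac{e_0\min\{1,R_\ell\}}{2^\ell\Lambda},\qquad T_\ell=Q^{-\ell}\mathbb Z\cap(0,B+1].$$

Level $\ell\le h$ handles intervals of at most $m_\ell$ classes, with error $e_\ell$ in a profit window of radius $W_\ell$. The rounding unit is $\iota=e_1/n$.

When $\ell$ is understood, write $\tau=\tau_\ell$, $\sigma=\tau_{\ell+1}$, $\gamma=e_{\ell+1}$ and $\omega=\omega_{\ell+1}$. Let $\delta$ be the power of two with $\gamma\sigma/4<\delta^2\le\gamma\sigma$. The definitions give

$$\frac{\omega_\ell}{b}\le\omega\le\omega_\ell,\qquad e_\ell\le\omega,\qquad\tau\Lambda\le\omega,\qquad\frac1{2b}\le\frac\sigma\tau\le\frac12,\qquad\frac1\Lambda\le\frac\sigma\gamma\le(Ab)^{h+1}.\tag{4}$$

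For large $C$ one also has

$$n/\iota+1\le2^{a-1},\qquad 4b(Ab)^{h+1}\le2^{a/2},\qquad 2^{\sqrt\Lambda}\le\sqrt Q.\tag{5}$$

For a plan or pair $x=(p,w)$, define the *barrier value* at capacity $t$ by

$$V^\tau(x,t)=p+\tau\log(t-w),$$

with value $-\infty$ if $w\ge t$. The value of a list is the largest value of a member. For $t\in T_j$ with $j\le h+1$, the logarithms of all positive slacks $t-w$ lie in one interval of length $\Lambda$ that contains 0.

Put $\nu=P/n$, so that $|\nu|m_\ell\le R_\ell$. The *deviation* of a plan $y$ on $J$ is $\operatorname{dev}(y)=p(y)-\nu|J|$. Let $\operatorname{opt}_\ell(J,t)$ be the maximum of $V^{\tau_\ell}(y,t)$ over the ordinary plans $y$ on $J$.

**Definition 2** *A list $Z$ of ordinary plans on $J$ is* $\ell$-accurate *if $V^{\tau_\ell}(Z,t)\ge\operatorname{opt}_\ell(J,t)-e_\ell$ for every $t\in T_\ell$ with $\bigl|\operatorname{opt}_\ell(J,t)-\nu|J|\bigr|\le W_\ell$.*

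For the analysis, some plans are fixed before the classes are permuted. For every set of classes and every attainable profit, fix a lightest ordinary plan with that profit. Also fix a plan $y^{top}$ on all classes that maximizes $V^{\tau_0}(\cdot,B+1)$ among the plans of type $\{1,2\}$. Call all these plans *canonical*.

**Lemma 5** *With probability at least $19/20$, the following holds for all intervals $K\subseteq J$, all canonical $y$ on $J$, all $0\le j\le h+1$ and all $X\ge1$. The bound $|\operatorname{dev}(y_K)|\le3aX\omega_j$ is valid whenever*

*(a) $R_j\ge1$, $|K|\le m_j$ and $|\operatorname{dev}(y)|\,|K|/|J|\le X\omega_j$, or*

*(b) $|J|\le m_j$ and $|\operatorname{dev}(y)|\le X\omega_j$.*

*Proof.* Condition on the set of classes that occupies $J$. Then $p(y_K)$ is the sum of a sample without replacement, with mean $\bar p=p(y)|K|/|J|$. The terms have one sign and absolute value at most 1. The Chernoff bound

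$$\Pr\bigl[|p(y_K)-\bar p|\ge x\bigr]\le2\exp\bigl(-x^2/(2|\bar p|+x)\bigr)$$

holds for such samples by [13, Theorem 4]. Hence

$$|p(y_K)-\bar p|\le a\max\{1,\sqrt{|\bar p|}\}$$

except with probability $2\exp(-a/2)$. There are at most $n^4(n/\iota+2)$ triples $(J,K,y)$. For large $C$, all these inequalities hold together with probability at least $19/20$.

In case (a), $\bigl|\bar p-\nu|K|\bigr|\le X\omega_j$ and $|\bar p|\le2XR_j$. Thus $|\operatorname{dev}(y_K)|\le(X+a\sqrt{2X})\omega_j\le3aX\omega_j$.

Case (b) follows from (a) if $R_j\ge1$. Otherwise $\omega_j=R_j$, and since profits have one sign, $|\operatorname{dev}(y_K)|\le|p(y)|+R_j\le(X+2)\omega_j$. ∎

The conclusion of Lemma 5 is assumed from now on.

Plans are compared at grid points $\theta\in\delta\mathbb Z$. A *key* of $x=(p,w)$ at $\theta$ is any number satisfying

$$w+2^{(\theta-p)/\sigma}\le\operatorname{key}(x,\theta)\le w+2^{(\theta+\gamma-p)/\sigma}.\tag{6}$$

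The tolerance in (6) allows finite precision. The next lemma shows that the loss caused by the grid is quadratic in its spacing.

**Lemma 6** *Let $x=(p,w)$ and $u>0$. Let $\theta=\theta(x,u)$ be the largest multiple of $\delta$ that is at most $p+\sigma\log(\sigma u/\tau)-3\gamma$, and define $v$ by $\theta=p+\sigma\log v-3\gamma$. For every pair $x'$:*

*(a) if $V^\sigma(x',w+v)\ge V^\sigma(x,w+v)-2\gamma$, then $\operatorname{key}(x',\theta)\le w+v$;*

*(b) if $\operatorname{key}(x',\theta)\le w+v$, then $V^\tau(x',w+u)\ge V^\tau(x,w+u)-4\gamma$.*

*Proof.* Write $x'=(p',w')$ and $v'=w+v-w'$. The premise of (a) says that $p'+\sigma\log v'\ge\theta+\gamma$. The upper bound in (6) then gives the conclusion.

For (b), put $\kappa=\sigma/\tau\le1/2$. Then $v=\kappa u2^{-\zeta/\sigma}$ for some $0\le\zeta<\delta$. By (6), $v'>0$ and $p'+\sigma\log v'\ge p+\sigma\log v-3\gamma$. At capacity $w+u$, the slack of $x'$ is $v'+(u-v)$. Concavity of the logarithm gives

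$$V^\tau(x',w+u)\ \ge\ p'+\sigma\log\frac{v'}\kappa+(\tau-\sigma)\log\frac{u-v}{1-\kappa}\ \ge\ p+\tau\log u-3\gamma-E(\zeta),$$

where

$$E(\zeta)=\zeta-(\tau-\sigma)\log\frac{1-\kappa2^{-\zeta/\sigma}}{1-\kappa}.$$

Now $E(0)=0$ and $E'(\zeta)=(1-2^{-\zeta/\sigma})/(1-\kappa2^{-\zeta/\sigma})\le2\zeta/\sigma$. Therefore $E(\zeta)\le\delta^2/\sigma\le\gamma$. ∎

For $u\in T_\ell$, (4) also gives

$$|\theta(x,u)-p|\le\tau+\tau\Lambda+3\gamma+\delta\le4\omega.\tag{7}$$

At stage $i$ the algorithm uses the window $N_i=[\nu i-2AW_\ell,\ \nu i+2AW_\ell]$ and the grid $\Theta_i=\delta\mathbb Z\cap N_i$. A *band* of a list consists of its plans with a given type and a given value of $\lfloor p/\omega\rfloor$.

The procedure of Figure 1 is run for $\ell=h,h-1,\dots,1$ on every dyadic interval $I$ with $|I|\le m_\ell$. Finally it is run at level 0 on the whole sequence. Classes are numbered from the start of $I$.

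```
procedure Lists(ℓ, I)
  Z_0 := {empty plan}
  for i := 1 to |I|
    Y := all extensions of Z_{i-1} by an ordinary option of class i
    if ℓ = 0 then
      for each range of class i and each type not containing its kind
        add to Y the extensions of the plans of that type in Z_{i-1}
          by the first option, and those given by Lemma 4
          with the multiples of γ in N_i as targets
    for each dyadic K ⊆ I ending at class i with |K| ≤ m_{ℓ+1}
      for each band F of Z_{i-|K|}
        repeat a times: Y := Y ∪ Jump(F, K, i-|K|)
    delete from Y the plans with weight above B or profit outside N_i
    keep in Y one lightest plan for each type and profit
    Z_i := for each type and each θ in Θ_i, a plan in Y of that type
           with least key at θ
```

Figure 1: The recursion at level $\ell$.

The transition across $K$ is shown in Figure 2. There $Z'_j$ is the list for the first $j$ classes of $K$, as computed by Lists$(\ell+1,K)$. A grid point stores only a starting plan $s\in F$. Its continuation is looked up afresh in $Z'_j$ at every stage, so errors do not accumulate inside $K$. A label without candidates stays undefined and is skipped.

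```
procedure Jump(F, K, i)
  for each s in F, independently
    draw G_s with Pr[G_s ≥ g] = 2^(-g) for g = 0, 1, 2, ...
    ξ_s := 5γ min(G_s, a)
  in all keys below, raise the profit of s by ξ_s
  for each θ in Θ_i
    label_0(θ) := a plan s in F with least key at θ
  for j := 1 to |K|, for each θ in Θ_{i+j}
    H := { label_{j-1}(θ') : |θ - p(o) - θ'| < δ for some
           ordinary option o of the j-th class of K }
    choose s in H and z in Z'_j minimizing key(s + z, θ)
    label_j(θ) := s
  return the plans s + z chosen at j = |K|, without the shifts
```

Figure 2: The transition across an interval.

For a capacity $t$ and $s\in F$, let $f(s)$ be the maximum of $V^\tau(s+y,t)$ over the ordinary plans $y$ on $K$.

**Definition 3** *A call of Jump* isolates *$s^*$ at $t$ if $f(s^*)$ is finite and $f(s^*)+\xi_{s^*}\ge f(s)+\xi_s+5\gamma$ for all other $s\in F$.*

**Lemma 7** *If some $f(s)$ is finite, a call isolates a plan at $t$ with probability at least $1/4$.*

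*Proof.* Consider only plans with finite $f$, and first ignore the truncation at $a$. Given the other shifts, let $g_s\ge0$ be the least value of $G_s$ for which $s$ maximizes $f+\xi$. Some plan is always a maximizer, so $\sum_s\Pr[G_s\ge g_s]\ge1$. The events $G_s\ge g_s+1$ have half these probabilities. Each of them implies that $s$ is isolated, so they are disjoint. By (5), truncation changes some shift with probability at most $|F|2^{-a-1}\le1/4$. ∎

**Lemma 8** *Suppose that the lists $Z'_j$ are $(\ell+1)$-accurate and that a call isolates $s^*$ at $t\in T_\ell$. Let $y^*$ be a canonical ordinary plan on $K$ that attains $f(s^*)$. If*
$$|\operatorname{dev}(s^*)|\le7aW_\ell\quad\text{and}\quad|\operatorname{dev}(y^*)|\le12aA^{\ell+1}\omega,$$
*then the call returns a plan $x$ with $V^\tau(x,t)\ge f(s^*)-4\gamma$.*

*Proof.* Let $u=t-w(s^*+y^*)\in T_\ell$. Let $y_j$ be the restriction of $y^*$ to the first $j$ classes of $K$, and put

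$$x_j=\bigl(p(s^*+y_j)+\xi_{s^*},\ w(s^*+y_j)\bigr).$$

Let $\theta_j$ and $v_j$ be the numbers that Lemma 6 assigns to $x_j$ and $u$. By Lemma 5(b),

$$|\operatorname{dev}(y_j)|\le36a^2A^{\ell+1}\omega\le W_{\ell+1}-2\omega.\tag{8}$$

Since $\xi_{s^*}\le e_\ell\le\omega$, (7) gives $|\theta_j-\nu(i+j)|\le7aW_\ell+W_{\ell+1}+5\omega\le2AW_\ell$. Thus $\theta_j\in\Theta_{i+j}$.

*Step 1: some $z\in Z'_j$ has $\operatorname{key}(s^*+z,\theta_j)\le w(x_j)+v_j$.*

By (4), $\delta/\sigma\le\sqrt\Lambda$. With (5) this gives $Q^{-\ell-1/2}/(2b)\le v_j\le u$. Round $v_j$ down to a multiple $\bar v$ of $Q^{-\ell-1}$. Then $\bar v\ge(1-2b/\sqrt Q)v_j$, so

$$\sigma\log(v_j/\bar v)\le4b\sigma/\sqrt Q\le\gamma.$$

Put $t'=w(y_j)+\bar v\in T_{\ell+1}$. Any ordinary plan $z$ on these $j$ classes with $w(z)<t'$ can replace $y_j$ in $s^*+y^*$ and leave a positive slack at $t$. Optimality of $y^*$ therefore gives $p(z)\le p(y_j)+\tau\Lambda$. Since $y_j$ itself has weight below $t'$, the value $\operatorname{opt}_{\ell+1}$ for these classes at $t'$ lies within $2\tau\Lambda\le2\omega$ of $p(y_j)$.

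By (8), Definition 2 applies at $t'$. It yields $z\in Z'_j$ with

$$V^\sigma(z,w(y_j)+v_j)\ge V^\sigma(z,t')\ge V^\sigma(y_j,t')-\gamma\ge p(y_j)+\sigma\log v_j-2\gamma.$$

Lemma 6(a) completes this step.

*Step 2: if $s\in F$, $z\in Z'_j$ and $\operatorname{key}(s+z,\theta_j)\le w(x_j)+v_j$, then $s=s^*$.*

Complete $s+z$ with the remaining options of $y^*$, and call the result $x$. Lemma 6(b) gives

$$f(s)+\xi_s\ge V^\tau(x,t)+\xi_s\ge f(s^*)+\xi_{s^*}-4\gamma.\tag{9}$$

Isolation forces $s=s^*$.

*Step 3: $\text{label}_j(\theta_j)=s^*$ for every $j$.*

By Steps 1 and 2, $s^*$ is chosen at $\theta_j$ whenever it is a candidate there. At $j=0$ every plan of $F$ is a candidate. If $o$ is the $j$-th option of $y^*$, the definition of $\theta(\cdot,u)$ gives $|\theta_j-p(o)-\theta_{j-1}|<\delta$. By induction, $s^*$ is a candidate at every $\theta_j$.

At $j=|K|$, inequality (9) applies to the returned plan and proves the lemma. ∎

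**Lemma 9** *Suppose that all lists of level $\ell+1$, if there are any, are accurate. Let $J$ be a nonempty prefix of $I$ and let $t\in T_\ell$. Let $y$ be a canonical plan on $J$, ordinary if $\ell>0$, with $w(y)<t$ and $|\operatorname{dev}(y)|\le2W_\ell$. Suppose that $y$ maximizes $V^\tau(\cdot,t)$ among the plans of its type on $J$.*

*Then, except with probability $ab(3/4)^a$, the list $Z_{|J|}$ contains a plan of that type with value at least $V^\tau(y,t)-e_\ell+\gamma$.*

*Proof.* The interval $J$ is first cut into few pieces. Call a dyadic interval $K\subseteq J$ *light* if

$$|K|\le|J|/b,\qquad y_K\text{ is ordinary},\qquad|\operatorname{dev}(y_K)|\le6aA^{\ell+1}\omega.$$

At most $b+2$ dyadic intervals of each length are not light. For a length above $|J|/b$, there are fewer than $b$ intervals in all. For any other length, at most two intervals contain a range option, and the third condition is handled as follows.

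- If $R_{\ell+1}\ge1$, it always holds, by Lemma 5(a) with $X=2A^{\ell+1}$.
- If $R_{\ell+1}<1$, then $\omega=R_{\ell+1}$, and an interval that violates it has $|p(y_K)|>3A^{\ell+1}R_{\ell+1}$. Also $|p(y)|\le R_\ell+2W_\ell\le3A^{\ell+1}bR_{\ell+1}$. Profits have one sign, so there are fewer than $b$ such intervals.

Partition $J$ into its maximal light intervals and the remaining single classes. Each piece is either a maximal dyadic subinterval of $J$ or a half of a dyadic subinterval that is not light. Hence there are at most $(2b+5)(\log n+1)\le ab$ pieces.

Let $y^i$ be the restriction of $y$ to the first $i$ classes, and put $t_i=t-w(y)+w(y^i)\in T_\ell$. Then $y^i$ maximizes $V^\tau(\cdot,t_i)$ among the plans of its type on these classes, since otherwise $y$ could be improved. For any such plan $x$, call $V^\tau(y^i,t_i)-V^\tau(x,t_i)\ge0$ its *deficit*. If the deficit is at most $e_\ell$, then (4) and Lemma 5(b) give

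$$|p(x)-p(y^i)|\le e_\ell+\tau\Lambda\le2\omega,\qquad|\operatorname{dev}(x)|\le6aW_\ell+2\omega.\tag{10}$$

The claim is that the list after $g$ pieces contains a plan with deficit at most $g(5a+8)\gamma$. This proves the lemma, because $ab(5a+8)\gamma\le(Ab-1)\gamma=e_\ell-\gamma$. The same bound shows that (10) applies throughout the induction.

The claim holds for $g=0$. Let $s$ be the plan that it provides before the next piece, and let that piece end at class $i$. There are three cases.

*A single class with an ordinary option.* Extending $s$ by this option leaves the deficit unchanged.

*A single class with a range option $o$.* If $o$ is the first option, the deficit is again unchanged. Otherwise let $p'$ be the largest multiple of $\gamma$ that is at most $p(s+o)$. By (10), $p'\in N_i$. If $p'-p(s)\ge p_0$, Lemma 4 supplies a plan with profit $p'$ and weight at most $w(s+o)$. If not, extending $s$ by the first option gives profit at least $p'$ and weight at most $w(s+o)$. The deficit grows by at most $\gamma$.

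*A light interval $K$.* Consider the $a$ calls for the band containing $s$. This band and $t_i$ are determined before the shifts of these calls are drawn. By Lemma 7, except with probability $(3/4)^a$, one call isolates some $s^*$ at $t_i$. Then

$$f(s^*)\ge f(s)-5a\gamma\ge V^\tau(s+y_K,t_i)-5a\gamma.$$

The value $f(s^*)$ is attained by a canonical ordinary plan $y^*$. Apply (10) to both $s$ and $s^*+y^*$, and use $|p(s^*)-p(s)|\le\omega$. This gives

$$|p(y^*)-p(y_K)|\le5\omega,\qquad|\operatorname{dev}(s^*)|\le6aW_\ell+3\omega.$$

Since $K$ is light, the hypotheses of Lemma 8 hold. The deficit grows by at most $(5a+4)\gamma$.

In each case, let $x$ be a plan of the required type in $Y$ with least deficit. By (10), $x$ or a plan with the same type, profit and weight survives the deletions. By (7) and (10), $\theta(x,t_i-w(x))\in\Theta_i$. Lemma 6(a) with $x'=x$ bounds the least key at this grid point. Lemma 6(b) then shows that the plan retained there loses at most a further $4\gamma$. ∎

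**Proposition 2** *For every fixed $\eta>0$, a core problem with a valid estimate can be solved to within $\epsilon$, with probability at least $9/10$, in time $\tilde O(n^{1+\eta}\sqrt{k\log(B+2)}/\epsilon)$. Whether or not the estimate is valid, the time bound holds and any plan returned is a solution.*

*Proof.* Take $h=\lceil3/\eta\rceil$. Return the most profitable plan of type $\{1,2\}$ in the last list of level 0, if there is one.

*Accuracy.* Proceed from level $h$ down to level 1. For each prefix $J$, group the capacities covered by Definition 2 according to $\lfloor\operatorname{opt}_\ell(J,t)/\gamma\rfloor$. Take the least capacity of each group as a test capacity. A canonical ordinary maximizer at a test capacity has deviation at most $W_\ell+\tau\Lambda\le2W_\ell$ in absolute value, so Lemma 9 applies to it. Barrier values increase with $t$. Success at all test capacities therefore makes the list $\ell$-accurate.

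At level 0, apply Lemma 9 to $y^{top}$ and $t=B+1$. Let $P^*$ be the optimum before rounding. Every solution has slack at least 1, so

$$V^{\tau_0}(y^{top},t)\ge P^*-e_1,\qquad P^*-e_1-\tau_0\Lambda\le p(y^{top})\le P^*.$$

Thus $|\operatorname{dev}(y^{top})|\le2\le2W_0$, as the lemma requires. The returned profit is at least $P^*-e_1-e_0-\tau_0\Lambda\ge P^*-\epsilon$.

Each list has at most $2W_\ell/\gamma+2$ test capacities. Lemma 9 is therefore used $(an/\epsilon)^{O(h)}$ times, with an exponent independent of $C$. For large $C$, these uses together fail with probability at most $1/20$. Lemma 5 accounts for another $1/20$.

*Keys.* Let $\operatorname{pow}(x)$ be a binary floating point number between $2^x$ and $2^{x+\gamma/(2\sigma)}$. By (4) and (5), a mantissa of $O(a)$ bits suffices, and a Taylor series computes it in time $\tilde O(1)$. Then

$$w(s)+w(z)+\operatorname{pow}\!\left(\frac{\theta-p(s)-\xi_s}{\sigma}\right)\operatorname{pow}\!\left(\frac{-p(z)}\sigma\right)$$

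satisfies (6). Minimizing it over $z$ is a query to the lower envelope of the lines $X\mapsto w(z)+X\operatorname{pow}(-p(z)/\sigma)$. The least keys for $\text{label}_0$ and for $Z_i$ are found in the same way.

An envelope has at most $n/\iota+1$ lines, so it takes time $\tilde O(1)$ per line and per query. Every comparison asks for the sign of a sum of $O(1)$ terms, each an integer times a power of two. It is decided exactly by aligning terms of comparable size, without expanding large exponents.

*Running time.* Since $\omega^2=R_{\ell+1}\min\{1,R_{\ell+1}\}$ and $b^{-\ell-1}=R_{\ell+1}/k$,

$$\delta^2>\frac{\gamma\sigma}4=\frac{e_0^2\,\omega^2}{4k\Lambda(2A)^{\ell+1}}.$$

Also $W_\ell\le A^{\ell+1}b\omega$. As $h$ is fixed, every grid, and hence every list, has size at most

$$M=\tilde O\bigl(b^2\sqrt{k\Lambda}/\epsilon\bigr).$$

The number of range targets at level 0 obeys the same bound. A list has $\tilde O(b)$ bands, and a call of Jump takes time $\tilde O(|K|M)$. At each level, the sum of $|K|$ over all pairs $K\subseteq I$ of dyadic intervals is $O(n\log^2n)$. The total time is thus $\tilde O(nbM)$. This is the stated bound, because $b^3=O(n^\eta)$ and $\Lambda=\tilde O(\log(B+2))$.

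A plan is stored as its type, profit and weight, with pointers to its two parts. The final plan is unfolded in time $O(hn)$. ∎

## 4 Fully polynomial approximation scheme

From here on, $n$, $k$ and $\epsilon$ again refer to (FSP).

*Proof of Theorem 1.* Construct the core problems of Lemma 3. Their estimates are bounded in absolute value by $\min\{n,\pi^{LP}/\Gamma\}$, which lies in $[1,2k]$. Solve each to within $\epsilon/18$, using Proposition 1 for part (a) and Proposition 2 for part (b). Convert the answers as in Lemma 3, discarding any covering solution whose excess is above $D/2$. Return the best of these solutions and $\bar u$.

Every candidate is feasible. The error bound needs success only for the correct $D$. There are $O(\log 2n)$ core problems, each with $B\le2nS$, which gives the running times. ∎

**Corollary 1** *If $\Gamma>0$, then (FSP) can be solved exactly in deterministic time $O(n^3\Gamma\log 2n)$. For every fixed $\eta>0$, it can be solved exactly with probability at least $9/10$ in time*
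$$\tilde O\!\left(n^{1+\eta}\min\bigl\{\sqrt n\,\Gamma,\ \sqrt{\Gamma\pi^{OPT}}\bigr\}\sqrt{\log(2S)}\right),$$
*where $\tilde O$ hides powers of $\log(2n\Gamma)$.*

*Proof.* Take $\epsilon=1/(2\Gamma)$. Both $\pi^{OPT}$ and the returned profit are integers. ∎

In particular, (FSP) is solvable in polynomial time when the $|c_j|$, $q_j$ and $r_j$ are polynomially bounded, with the demands and the capacity written in binary.

**Corollary 2** *Let $0<\epsilon\le1$. For every fixed $\eta>0$, a solution with profit at least $(1-\epsilon)\pi^{OPT}$ can be found with probability at least $9/10$ in time*
$$\tilde O\!\left(n+\frac{n^{1+\eta}\sqrt{\log(2S)}}{\epsilon}\,\min\left\{\sqrt{\frac{\Gamma}{\pi^{OPT}}},\ \frac{\sqrt n\,\Gamma}{\pi^{OPT}}\right\}\right).$$
*The minimum is at most 1.*

*Proof.* If $\Gamma\le\epsilon\pi^{LP}/2$, return $\bar u$ and use Lemma 2. Otherwise apply Theorem 1(b) with accuracy $\epsilon\pi^{LP}/(2\Gamma)\in[\epsilon/2,1)$. The error is at most $\epsilon\pi^{LP}/2\le\epsilon\pi^{OPT}$. ∎

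Up to logarithmic factors, and at the price of randomization, Corollary 2 lowers the power of $n$ in the fptas of [11] from 2 to $1+\eta$. For 0-1 knapsack it lowers the power $3/2$ of [6], at the further price of the factor $\sqrt{\log(2S)}$. The knapsack schemes of [7, 8, 15] remain preferable for relative error when $n$ is large compared with $1/\epsilon$.

Two features of Theorem 1 cannot be improved under standard assumptions. Consider a Subset Sum instance with target $S$ and positive numbers $a_j\le S$ whose sum is at least $S$. Put $c_j=r_j=a_j$ and $d_j=q_j=0$. Then $\Gamma\le S=\pi^{LP}$, and the answer is yes exactly when $\pi^{OPT}=S$.

First, $\Gamma$ cannot be replaced by the actual gap $\pi^{LP}-\pi^{OPT}$. An algorithm with that guarantee would return profit $S$ on every yes-instance, so the task is NP-hard even for fixed $\epsilon$.

Second, Abboud, Bringmann, Hermelin and Shabtay [1] show that the Strong Exponential Time Hypothesis excludes time $S^{1-\beta}2^{o(n)}$ for Subset Sum, for every fixed $\beta>0$. Take $\epsilon=1/(2S)$. Under the randomized form of that hypothesis, error $\epsilon\Gamma$ cannot be attained in time $\operatorname{poly}(n,\log S)/\epsilon^{1-\beta}$.

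## 5 Conclusions

The single node service provision problem with fixed charges can be solved, in fully polynomial time, to within any fraction of the largest overhead of one subservice. Large demands do no harm, because a heavily used subservice near the LP margin can release capacity at almost the LP price. This also gives exact algorithms that are pseudo-polynomial in the overhead alone.

The randomized algorithm takes time $\tilde O(n^{3/2+\eta}\sqrt{\log(2S)}/\epsilon)$ for error $\epsilon\Gamma$, and $\tilde O(n^{1+\eta}\sqrt{\log(2S)}/\epsilon)$ for error $\epsilon\pi^{OPT}$. Its hidden logarithmic factors are large, and no computational tests have been made. This paper does not settle whether the factor $\sqrt k$ in Theorem 1(b) can be removed, or whether that bound can be reached deterministically.
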